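# THE OPTIMAL COST OF DERIVATIVE-FREE INFERENCE WITH A NOISY FORWARD MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box forward models often return no derivatives, and their outputs carry noise that cannot be replayed. If each log-likelihood evaluation has noise variance $\sigma^2$, the best published sampler needs $\widetilde O(d(1+\sigma^2))$ evaluations on a well-conditioned posterior in $\mathbb R^d$. We determine the optimal cost. At constant accuracy it is

$$\widetilde\Theta\big(d+\sigma^2d^{1/4}\big).$$

Up to logarithms, noise is therefore free until its variance reaches $d^{3/4}$, and no further. More generally, for a Gaussian prior and a smooth $G$-Lipschitz log-likelihood with $G\le\sqrt d$, the cost is $\widetilde\Theta(G^2+\sigma^2\min\{G^{2/3},d^{1/4}\})$. The upper bound is attained by *zeroth-order multirate amplified Monte Carlo (ZO-MAMC)*, which measures the fine scales of the likelihood at exaggerated displacements and corrects the resulting bias with a biased coin. The lower bound holds for all randomized adaptive algorithms. The sampler extends to non-log-concave posteriors whose prior is given by its score.

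## 1 INTRODUCTION

Derivative-free posterior sampling is meant for simulators, legacy solvers and closed-source systems. The ZO-APMC paper (Anonymous; see also Sahin et al., 2026) gave guarantees for this task with a score-based prior. It reaches relative Fisher information $\varepsilon$ after $O(d^7/\varepsilon^4)$ exact evaluations. Its Appendix A.2 points out a second difficulty: solver noise cannot be reproduced between calls, so it does not cancel in differences. That appendix analyzes noisy *gradients*. It leaves open the case that many black boxes present, in which only noisy *values* are available.

The usual remedy is to average replies until the noise is of order one, which multiplies the cost by $\sigma^2$. This is the tuning rule for pseudo-marginal MCMC (Doucet et al., 2015; Sherlock et al., 2015). It is also the form of the state-of-the-art bound $\widetilde O(\kappa d\max\{\sigma^2,1\})$ at condition number $\kappa$ (Chen et al., 2026). A sampler injects noise of its own, however, so one could hope for the additive cost $d+\sigma^2$. We show that the truth lies strictly between the two. Our contributions are as follows.

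- We propose ZO-MAMC and prove that it needs $\widetilde O(G^2+\sigma^2\min\{G^{2/3},d^{1/4}\})$ evaluations under unknown sub-Gaussian noise (Theorem 1).
- We extend it to smooth non-log-concave posteriors with a score-based prior (Corollary 1).
- We prove a lower bound that matches Theorem 1 in $d$, $G$ and $\sigma$ simultaneously, up to logarithms (Theorem 2).

## 2 BACKGROUND

**Problem setting.** The posterior is $\pi\propto e^{-f}p$ on $\mathbb R^d$, where $p$ is the prior and $f$ is the negative log-likelihood. A *query* is one run of the forward model. We count only queries.

**Assumption 1** *A query at $x$ returns $f(x)+\xi$. Given $x$, the noise $\xi$ is independent of the past and satisfies $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. Its law is unknown and may depend on $x$.*

Write $\mathcal N=\mathcal N(0,I)$. Let $\mathcal F(d,G)$ be the class of $C^2$ functions with $|\nabla f|\le G$ and $\|\nabla^2f\|\le\frac12$. These are the two likelihood conditions of the ZO-APMC paper, normalized so that the posterior is well conditioned when $p=\mathcal N$. Let $Q(d,G,\sigma)$ be the smallest query budget with which some algorithm samples $\pi\propto e^{-f}\mathcal N$ within total variation (TV) $1/4$, for every $f\in\mathcal F(d,G)$ and every oracle satisfying Assumption 1. Tildes hide powers of logarithms of the parameters.

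**Zeroth-order sampling.** For a potential $\varphi$ and $Z\sim\mathcal N$, put

$$\varphi_s(x)=\mathbb E\varphi(x+\sqrt sZ),\qquad g_s=\nabla\varphi_s,\qquad \Phi_s(x)=-\log\mathbb Ee^{-\varphi(x+\sqrt sZ)}.\tag{1}$$

Random finite differences are unbiased for $g_s$ (Nesterov & Spokoiny, 2017). Oracle noise adds variance of order $\sigma^2/s$ per coordinate, so a large $s$ is cheap. But sampling a noised posterior requires $\nabla\Phi_s$, not $g_s$. The problem is to estimate the difference.

**Proximal sampling.** For $\pi\propto e^{-U}$, let $\pi_{y,\eta}\propto\exp(-U(x)-|x-y|^2/2\eta)$. The proximal sampler (Lee et al., 2021) alternates $y\sim\mathcal N(x,\eta I)$ and $x\sim\pi_{y,\eta}$. Let $\nu_k$ be the law of $x$ after $k$ rounds. We use the following results.

- If $\|\nabla^2U\|\le L$ and $\eta<1/L$, then $\bar\nu_N=\frac1N\sum_{k=1}^N\nu_k$ has relative Fisher information $\mathrm{FI}(\bar\nu_N\|\pi)\le\mathrm{KL}(\nu_0\|\pi)/(\eta(1-L\eta/2)N)$ (Chewi & Wibisono, 2026, Theorem 1).
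- Under a Poincaré inequality with constant $C_{\rm PI}$, $\chi^2(\nu_k\|\pi)\le(1+\eta/C_{\rm PI})^{-2k}\chi^2(\nu_0\|\pi)$. Under a log-Sobolev inequality the same bound holds for KL, with $C_{\rm LSI}$ (Chen et al., 2022).

## 3 METHOD

The core task is to sample $\mu*\mathcal N$, where $\mu\propto e^{-\varphi}\mathcal N$ and $\varphi\in\mathcal F(d,G)$ is accessed as in Assumption 1. Logarithmically many core calls then give a sample without added noise.

### 3.1 Proposed Method: ZO-MAMC

Let $G\ge1$. Fix a small $\varepsilon>0$ and $n\ge\max\{d,G^2,\varepsilon^{-2}\}$. Set $\Lambda=\log(10n(1+\sigma))$ and

$$H=\max\{(\varepsilon/G)^{2/3},(\varepsilon^2/n)^{1/4}\},\qquad a=\tfrac1{1-H},\qquad J=\lceil\tfrac12\log_2\tfrac1H\rceil,\qquad h_j=2^{-j}H.\tag{2}$$

We approximate the Langevin diffusion with drift $-ax-\nabla\Phi_H(x)$. Three ingredients are needed.

**A Gaussian channel.** Let $A$ be a known linear combination, or integral, of vectors $g_s(x)$. Lemma 2 converts noisy values into a draw $\mathsf{Ch}(A,v)$ from $\mathcal N(A,vI)$, up to negligible TV error. The estimation noise can then serve as the Brownian noise of the sampler.

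**A decomposition by scale.** Given a point $x$ and a nearby anchor $\bar x$, let $c=g_H(\bar x)$ and $X_\tau=x+B_{H-\tau}$, where $B$ is a standard Brownian motion. For $j\ge1$ define

$$D_j=\int_{h_j}^{2h_j}(g_\tau(X_\tau)-c)\,d\tau,\qquad A_j=Hc+\sum_{1\le i<j}D_i .$$

Lemma 4 shows that $\nabla\Phi_H(x)\approx\sum_{j=-1}^JF_j$, where

$$\begin{gathered}F_{-1}=g_H(x),\qquad F_0=g_H(x-Hc)-g_H(x),\\ F_j=\mathbb E\big[g_{h_j}(X_{h_j}-A_j-D_j)-g_{h_j}(X_{h_j}-A_j)\big]\quad(j\ge1).\end{gathered}\tag{3}$$

Level $j$ has its own step size: $\gamma_{-1}=H^2$, and $\gamma_j=2^jH$ for $j\ge0$. It supplies variance $v_j=2\gamma_j/(J+2)$ per step.

**Amplification.** Measuring $F_j$ directly costs $\sigma^2/h_j$ queries per unit time. Multiplying the displacement $D_j$ by $\lambda\asymp\sqrt{H/h_j}$ and dividing the response by $\lambda$ reduces this to $\sigma^2/H$. The response is nonlinear, so this creates a bias as large as $F_j$ itself. The key observation is that this bias is almost the gradient of a *scalar* with small fluctuations. A coin flip driven by that scalar removes it.

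Below, $m_\lambda$ is the signed measure of Lemma 1, $\mathrm{clip}$ truncates to $[-1,1]$, and $\bar x_t=x_{H\lfloor t/H\rfloor}$.

---

**Algorithm 1** ZO-MAMC

1. From $x_0=0$, solve $dx_t=-ax_t\,dt+\sum_{j=-1}^JdS^j_t$ up to time $T=C\Lambda$.
2. For level $j$, divide time into intervals of length $\gamma_j$. On the first interval, $S^j$ is a Brownian motion of variance rate $2/(J+2)$.
3. When a level-$j$ interval $I$ ends, compute $Z$:
   - $j=-1$: $Z=\mathsf{Ch}(\int_Ig_H(x_t)dt,\,v_{-1})$.
   - $j=0$: draw $\hat A=\mathsf{Ch}(Hg_H(\bar x),H/2)$ for the anchor $\bar x$ of $I$. Then $Z=\mathsf{Ch}(\int_I[g_{H/2}(x_t-\hat A)-g_H(x_t)]dt,\,v_0)$.
   - $j\ge1$: draw $t$ uniformly from $I$. Then $Z=\mathrm{Amplify}_j(x_t,\bar x_t)$.
4. On the next interval, $S^j$ is a Brownian bridge of the same rate with total increment $-Z$.

**Output:** $ax_T+\sqrt{1-aH}\,N$, with $N\sim\mathcal N$.

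---

**Algorithm 2** $\mathrm{Amplify}_j(x,\bar x)$

Let $h=h_j$, $s=h/2$, $\lambda=4\sqrt{H/h}$, $m=\delta_{-1/\lambda}-\delta_0-m_\lambda$ and $\kappa=\gamma_j/\sqrt{v_j(H-h)/2}$.

1. For $\tau\in[h,H]$ write $X_\tau=x+(H-\tau)z/\sqrt{H-h}+\beta_\tau$, with $z\sim\mathcal N$ and an independent Brownian bridge $\beta$. Given $\beta$, a *probe* draws $z$, then $w=X_h-\mathsf{Ch}(A_j,s)$ and $u=\mathsf{Ch}(\lambda D_j,s)$.
2. Draw two probes with a common bridge. For each, estimate $q=\int\varphi_{s(1-t^2)}(w+tu)\,m(dt)$ by averaging replies. Call the estimates $\hat q,\hat q'$.
3. Draw $\varsigma\in\{\pm1\}$ with mean $\mathrm{clip}(\kappa(\hat q-\hat q'))$. Set $Z'=\sqrt{v_j/2}\,\varsigma z$, using $z$ from the first probe.
4. With a fresh bridge and probe, set $Z''=\mathsf{Ch}\big(\gamma_j\int g_{s(1-t^2)}(w+tu)\,m_\lambda(dt),\,v_j/2\big)$.

**Output:** $Z'+Z''$.

---

All paths are conditionally Gaussian and are sampled only at the finitely many times requested. Let $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance.

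**Proposition 1** *There is a universal $C$ such that, if $\varepsilon\le\Lambda^{-C}$, Algorithm 1 makes $\widetilde O(G^2+\sigma^2H^{-1}+H^{-2})$ queries and its output law $P$ satisfies $\mathsf H^2(P,\mu*\mathcal N)=\widetilde O(\varepsilon^2)$.*

### 3.2 General Convergence Results

**Theorem 1** *Let $1\le G\le\sqrt d$, $f\in\mathcal F(d,G)$ and $\delta\in(0,\frac14]$. Under Assumption 1, one can sample $\pi\propto e^{-f}\mathcal N$ within TV distance $\delta$ using*

$$\widetilde O\Big(\delta^{-2}\big(G^2+\sigma^2\min\{G^{2/3},d^{1/4}\}\big)\Big)\quad\text{queries}.$$

The next result needs neither a Gaussian prior, nor log-concavity, nor a Lipschitz likelihood.

**Assumption 2** *The potential $U=f-\log p$ is $C^2$ with $\|\nabla^2U\|\le L$. The score $\nabla\log p$ is available exactly and has a known Lipschitz constant. We have one sample from a law $\nu_0$ with $\log(1+\chi^2(\nu_0\|\pi))\le\Delta$.*

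**Corollary 1** *Let Assumptions 1–2 hold. Let $N\ge1$, $\delta\in(0,\frac14]$ and $\bar d=d+\Delta+N/\delta^2$. Take $\eta=c_0/L$ for a small universal $c_0$. One can sample within TV distance $\delta$ of $\nu_N$, or of $\bar\nu_N$, using*

$$\widetilde O\Big(N\big(\bar d+\sigma^2(\bar dN/\delta^2)^{1/4}\big)\Big)\quad\text{queries}.$$

*Taking $N=O(1+L\,\mathrm{KL}(\nu_0\|\pi)/\varepsilon_{\rm FI})$ gives $\mathrm{FI}(\bar\nu_N\|\pi)\le\varepsilon_{\rm FI}$. Taking $N=O((1+LC_{\rm PI})(\Delta+\log\frac1\delta))$, or $N=O((1+LC_{\rm LSI})\log\frac{1+\Delta}\delta)$, gives $\mathrm{TV}(\nu_N,\pi)\le\delta$.*

**Theorem 2** *Let $\Lambda=\log(10d(1+\sigma))$. There is a universal $C$ such that, whenever $\Lambda^C\le G\le\sqrt d$,*

$$Q(d,G,\sigma)\ \ge\ \max\Big\{\frac{G^2}{200},\ \frac{\sigma^2\min\{G^{2/3},d^{1/4}\}}{2\Lambda^5}\Big\}.$$

*This holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

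In this range, Theorems 1 and 2 give $Q(d,G,\sigma)=\widetilde\Theta(G^2+\sigma^2\min\{G^{2/3},d^{1/4}\})$. In particular, $Q(d,\sqrt d,\sigma)=\widetilde\Theta(d+\sigma^2d^{1/4})$.

**Remark 1.** The hard instance explains the exponent. A smooth likelihood can hide a linear term of squared slope $h^3d$ behind a gate that opens only in rare cells of per-coordinate variance $h$. Finding a cell costs about $\sigma^2$ queries. A sampler must either compare $h^3d$ cells or spend $\sigma^2/h$ queries reading the slope inside cells. The two costs balance at $h=d^{-1/4}$.

## 4 CONCLUSION

We determined, up to logarithms, the cost of sampling a well-conditioned posterior from noisy likelihood values. The noise variance is multiplied by $d^{1/4}$, in place of the known factor $d$.

Optimality is proved for the Gaussian prior at constant accuracy. Our dependence on $1/\delta$ is polynomial, so Chen et al. (2026) is preferable at very high accuracy. In Corollary 1 the score is exact, the dependence on $N$ is not claimed to be optimal, and the Fisher information bound concerns a law that is TV-close to the output. We report no experiments.

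# A APPENDIX

## A.1 COMPARISON TO RELATED WORK

**Value oracles.** The closest result is Theorem 3.5 of Chen et al. (2026). There $\sigma^2$ multiplies $d$ in the smooth case and $G^2$ in the Lipschitz case. Value-based proximal steps of dimension-free size $G^{-2}$ are due to Gopi et al. (2022), and Vence-Nogueira (2026) made them exact. Li & Spall (2026) analyze finite-difference Langevin with noisy measurements. Appendix U of arXiv:2612.49284, on one-point convex optimization, also derives a noisy sampling force from scalar observations.

**Gradient oracles.** With exact gradients, $d^{o(1)}$ queries suffice for well-conditioned targets (OpenAI, 2026). Theorem 2 shows that for value queries the noise term retains a polynomial dependence on $d$.

**Borrowed tools.** The Poisson coin in Lemma 2 is the Bernoulli factory used by Chen et al. (2026). Absorbing estimation error into Langevin noise appears in Das et al. (2023), among others, and Lemma 3 is a Stein-kernel argument in the style of Ledoux et al. (2015). We also use multilevel telescoping (Giles, 2008), random evaluation times (Shen & Lee, 2019) and stochastic localization (Eldan, 2013). Xia & Yuan (2026) use Gaussian fields in zeroth-order optimization lower bounds.

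## A.2 PROOFS

**Notation.** $C$ denotes universal constants, $\|\cdot\|_p$ is the $L^p$ norm, and $|m|$ is the total variation of a signed measure. In A.2.1–A.2.2, $A\lesssim B$ means $A\le C\Lambda^CB$. There we also fix $p=\lceil C_0\Lambda\rceil$ and $K=p^2$.

A quantity is *negligible* if it is at most $e^{-p/2}$ times a fixed polynomial in $n(1+\sigma)$. All parameters, their reciprocals and the numbers of calls are bounded by such polynomials. Hence, for large $C_0$, negligible terms can be absorbed into every error bound below.

With $\rho=\min\{G,\sqrt{Hn}\}$, definition (2) gives

$$H^{3/2}\rho=\varepsilon,\qquad H^2G\le\varepsilon,\qquad Hn\ge1,\qquad H\le\tfrac13,\qquad\gamma_jh_j=H^2\ \ (j\ge0).\tag{4}$$

We use the Gaussian inequalities $\|q-\mathbb Eq\|_p\le C\sqrt p\,\|\nabla q\|_p$ and $W_2^2(P,\mathcal N)\le2\chi^2(P\|\mathcal N)$. We also use

$$\|Y\|_p\le1/e\ \Longrightarrow\ \|Y-\mathrm{clip}\,Y\|_2^2\le\mathbb E|Y|^p\le e^{-p}.\tag{5}$$

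Let $T_t\Psi(z)=\mathbb E\Psi(tz+\sqrt{1-t^2}N)$ be the Mehler operator. If $\Psi=\sum_k\Psi_k$ is the orthogonal Hermite expansion and $m$ is supported on $[-\frac12,\frac12]$, then

$$\int T_t\Psi\,m(dt)=\sum_k\Big(\int t^k\,dm\Big)\Psi_k,\qquad\Big|\int t^k\,dm\Big|\le2^{-k}|m|.\tag{6}$$

### A.2.1 LEMMAS

**Lemma 1 (Filters)** *For $\lambda\ge4$ there are signed measures $m_*,m_\lambda$ on $[-\frac12,\frac12]$, each with at most $K+2$ atoms, such that $|m_*|\le2K$ and $|m_\lambda|\le3K/\lambda$. For every polynomial $P$ of degree at most $K$ they satisfy*

$$\int P\,dm_*=P'(0),\qquad\int P\,dm_\lambda=P(-1/\lambda)-P(0).$$

*Proof.* Bernstein's inequality $|P'(t)|\le K(\frac14-t^2)^{-1/2}\sup_{[-1/2,1/2]}|P|$ bounds the norms of the two functionals by $2K$ and $3K/\lambda$. Hahn–Banach gives representing measures, and Carathéodory's theorem bounds the number of atoms. □

**Lemma 2 (Gaussian channel)** *Let $A=\int g_s(x)\,\nu(dx,ds)$ for a known signed measure $\nu$, and put $\omega=\int(\sigma/\sqrt s+G)\,d|\nu|$. Suppose $\omega^2/v$ is polynomially bounded. Then $\widetilde O(1+\omega^2/v)$ queries produce a draw within negligible TV distance of $\mathcal N(A,vI)$.*

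*Proof.* Let $r=\lceil CK^2p\,\omega^2/v\rceil$ and $\theta=A/\sqrt{rv}$, so that $|\theta|\le1$. If $z_1,\dots,z_r$ are independent $\mathcal N(\theta,I)$, then $\sqrt{v/r}\sum z_i\sim\mathcal N(A,vI)$. It suffices to generate one $z_i$ with $\widetilde O(1)$ queries.

Propose $z\sim\mathcal N$ and build an estimate $Y$ of $\langle\theta,z\rangle$ as follows. Draw $(x,s)$ from $(\sigma/\sqrt s+G)|\nu|/\omega$. For each atom $t$ of $m_*$, query at $x+\sqrt s(tz+\sqrt{1-t^2}N_t)$ with fresh $N_t\sim\mathcal N$, and call the reply $o_t$. Put

$$Y=\frac{\pm\,\omega}{(\sigma+G\sqrt s)\sqrt{rv}}\int o_t\,m_*(dt),$$

where the sign is that of $\nu$ at $(x,s)$.

Given $(x,s)$, each query point is marginally $\mathcal N(x,sI)$, so $\|o_t-\varphi_s(x)\|_p\le C\sqrt p(\sigma+G\sqrt s)$. Since $\int dm_*=0$, this gives $\|Y\|_p\le1/e$. The function $\Psi=\varphi(x+\sqrt s\,\cdot)$ has $\Psi_1(z)=\sqrt s\langle g_s(x),z\rangle$ and variance at most $sG^2$. By (6), $\|\mathbb E[Y|z]-\langle\theta,z\rangle\|_2\le2K2^{-K}$. By (5), $b(z)=\mathbb E[\mathrm{clip}\,Y|z]$ is also negligibly close to $\langle\theta,z\rangle$ in $L^2$.

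Toss a Poisson(2) number of coins, each with success probability $(1+\mathrm{clip}\,Y)/2$ for a fresh $Y$. Accept $z$ if all succeed. This has probability $e^{b(z)-1}\ge e^{-2}$. By Cauchy–Schwarz,

$$\|e^b-e^{\langle\theta,z\rangle}\|_1\le\|b-\langle\theta,z\rangle\|_2\,\|e+e^{\langle\theta,z\rangle}\|_2,$$

which is negligible. So the accepted point is negligibly close to $\mathcal N(\theta,I)$. The total number of coins has an exponential tail, and capping it at $Cp$ adds negligible error. □

From now on we treat the channel as exact. This changes the output law negligibly in TV.

**Lemma 3 (Absorption)** *Let $\zeta,N\sim\mathcal N$ be independent. Let $\xi:\mathbb R^d\to\mathbb R^d$ be $C^1$ and $M$-Lipschitz, with $\mathbb E\xi(\zeta)=0$. Then*

$$W_2\big(\xi(\zeta)+\sqrt vN,\ \mathcal N(0,vI)\big)\le M\|\xi\|_2/(2\sqrt v).$$

*Proof.* Let $R=\int_0^1T_r\nabla\xi\,dr$. The Hermite expansion gives $\mathbb E\|R\|_F^2=\sum_{k\ge1}\|\xi_k\|_2^2/k\le\|\xi\|_2^2$. It also gives the covariance identity $\mathbb E[\xi\chi]=\mathbb E[R\nabla\chi]$ for scalar $\chi$.

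Put $Y_t=t\xi+\sqrt vN$ and let $\psi$ be a smooth compactly supported vector field. Apply the identity in $\zeta$ and then integrate by parts in $N$:

$$\mathbb E\langle\xi,\psi(Y_t)\rangle=t\sum_{i,k}\mathbb E\big[(R\nabla\xi^\top)_{ik}\,\partial_k\psi_i(Y_t)\big]=\frac t{\sqrt v}\,\mathbb E\langle R\nabla\xi^\top N,\psi(Y_t)\rangle .$$

Hence $\|\mathbb E[\xi|Y_t]\|_2\le tM\|\xi\|_2/\sqrt v$. The law of $Y_t$ solves the continuity equation with velocity $\mathbb E[\xi|Y_t]$. Integrating the speed over $t\in[0,1]$ proves the claim. □

Call $(x,\bar x)$ *close* if $|x-\bar x|\le C_1\Lambda\sqrt{Hn}$, where $C_1$ is a large constant.

**Lemma 4 (Decomposition)** *For a close pair, $|\nabla\Phi_H(x)-\sum_{j=-1}^JF_j|\lesssim\varepsilon$, and $\gamma_j|F_j|\lesssim\varepsilon$ for all $j$. For $j\ge1$, moreover, $\|D_j\|_p\lesssim h_j\rho$ and $\gamma_j|F_j|\lesssim\sqrt H\varepsilon$.*

*Proof.* Since $g_H$ is a Gaussian average of translates of $g_\tau$,

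$$|g_\tau(X_\tau)-c|\le\min\big\{2G,\ \tfrac12(|X_\tau-\bar x|+\sqrt{Hd})\big\}.$$

This has $L^p$ norm $\lesssim\rho$, which bounds $D_j$. The bounds on $F_j$ follow from (4), because $|F_{-1}|\le G$, $|F_0|\le HG$ and $|F_j|\le\mathbb E|D_j|$.

Let $dY_t=-\nabla\Phi_{H-t}(Y_t)dt+dB_t$, $Y_0=x$, be the Föllmer process. Its endpoint has law proportional to $e^{-\varphi}\mathcal N(x,HI)$. Differentiating (1) therefore gives $\nabla\Phi_H(x)=\mathbb E\nabla\varphi(Y_H)$. The same representation holds at every scale $\tau$. It yields, in turn, $|\nabla\Phi_\tau|\le G$, $|Y_t-x-B_t|\le tG$ and $|\nabla\Phi_\tau-g_\tau|\le\tau G/2$. Thus $|\nabla\Phi_\tau(Y_{H-\tau})-g_\tau(X_\tau)|\le HG/2$, and

$$\Big|Y_H-X_0+\int_0^Hg_\tau(X_\tau)d\tau\Big|\le H^2G\le\varepsilon .$$

The integral differs from $A_{J+1}$ by $\int_0^{h_J}(g_\tau(X_\tau)-c)d\tau$, whose $L^1$ norm is $\lesssim h_J\rho\le\varepsilon$. Hence $|\nabla\Phi_H(x)-\mathbb E\nabla\varphi(X_0-A_{J+1})|\lesssim\varepsilon$.

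Finally, $A_j$ depends only on $(X_\tau)_{\tau\ge2h_j}$. By independence of increments, $\mathbb Eg_\tau(X_\tau-A_j)$ is constant for $\tau\in[0,2h_j]$. So (3) telescopes to $\mathbb E\nabla\varphi(X_0-A_{J+1})$. □

**Lemma 5 (Amplification)** *Algorithm 2 uses $\widetilde O((H/h_j)(1+\sigma^2+HG^2))$ queries. For a close pair, its output $Z$ satisfies*

$$|\mathbb EZ-\gamma_jF_j|\lesssim\gamma_j\varepsilon,\qquad W_2(Z,\mathcal N(0,v_jI))\lesssim\sqrt{\gamma_j}\,\varepsilon .$$

*Proof.* Drop the index $j$, and note that $\kappa\lesssim\sqrt{H/h}$. In a probe,

$$w=X_h-A+\sqrt s\,\zeta_0,\qquad u=\lambda D+\sqrt s\,\zeta,$$

where $z,\zeta_0,\zeta\sim\mathcal N$ and $\beta$ are independent. Put $\Psi=\nabla\varphi(w+\sqrt s\,\cdot)$. Smoothness gives

$$g_{s(1-t^2)}(w+tu)=T_t\Psi(\zeta)+e_t,\qquad|e_t|\le|t|\lambda|D|.\tag{7}$$

Averaging over $\zeta_0$ and $\zeta$ brings the total smoothing variance to $2s=h$:

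$$\mathbb E\,g_{s(1-t^2)}(w+tu)=\mathbb E\,g_h(X_h-A+t\lambda D).\tag{8}$$

*Step 1: the scalar $q$ concentrates.* For $i=0,1$, let $E_i=\int t^ig_{s(1-t^2)}(w+tu)\,m(dt)$. The measure $t^im$ annihilates polynomials of degree below $K$. By (6), conditionally on $w$, the integral $\int t^iT_t\Psi\,dm$ has $L^2$ norm at most $2^{-K}|m|G$. It is also bounded by $|m|G$. Its $L^p$ norm is thus at most $2^{-2K/p}|m|G$, which is negligible.

Since $\int|t|\,d|m|\lesssim1/\lambda$, (7) and Lemma 4 give $\|E_i\|_p\lesssim h\rho$.

For fixed $\beta$, we have $\|\partial_zA\|\le H^{3/2}$ and $\lambda\|\partial_zD\|\le\lambda h\sqrt H\le4H^{3/2}$. The chain rule gives

$$\nabla_{\zeta_0}q=\sqrt sE_0,\qquad\nabla_\zeta q=\sqrt sE_1,\qquad|\nabla_zq-\sqrt{H-h}\,E_0|\le4H^{3/2}(|E_0|+|E_1|).\tag{9}$$

Apply the Gaussian $L^p$ inequality conditionally on $\beta$ and integrate over $\beta$. By (4),

$$\kappa\|q-q'\|_p\lesssim\sqrt{H/h}\cdot\sqrt H\,h\rho\le\varepsilon.\tag{10}$$

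*Step 2: the coin.* A reply at a Gaussian perturbation of $w+tu$ is unbiased for $\varphi_{s(1-t^2)}(w+tu)$, with sub-Gaussian variance proxy $\sigma^2+hG^2$. Averaging $\widetilde O(1+\kappa^2(\sigma^2+hG^2))$ replies per atom makes $\kappa\|\hat q-q\|_p\le1/(4e)$. As $\varepsilon\le\Lambda^{-C}$, (10) gives $\|\kappa(\hat q-\hat q')\|_p\le1/e$. By (5), clipping has a negligible effect.

Let $b(z)=\mathbb E[\varsigma|z]$. Up to negligible $L^2$ error it equals $\kappa\mathbb E[q-q'|z]$, so $\|b\|_2\lesssim\varepsilon$. The density of $\varsigma z$ relative to $\mathcal N$ is $1+(b(z)-b(-z))/2$. Therefore

$$W_2(Z',\mathcal N(0,\tfrac v2I))\lesssim\sqrt\gamma\,\varepsilon .$$

Since $q'$ is independent of $z$, integration by parts gives $\mathbb E[\varsigma z]=\kappa\mathbb E\nabla_zq$ up to negligible error. By (9) and the definition of $\kappa$,

$$|\mathbb EZ'-\gamma\,\mathbb EE_0|\lesssim\gamma Hh\rho\le\gamma\varepsilon.\tag{11}$$

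*Step 3: the amplified force.* By (7),

$$Z''=\xi(\zeta)+\gamma\int e_t\,dm_\lambda+\sqrt{v/2}\,N,\qquad\xi=\gamma\int T_t\Psi\,dm_\lambda .$$

The middle term has $L^2$ norm $\lesssim\gamma h\rho=\sqrt H\varepsilon\le\sqrt\gamma\varepsilon$.

Condition on $w$. Then $\xi$ is centered, because $\int dm_\lambda=0$. Its Lipschitz constant is $\lesssim\gamma\sqrt h/\lambda$. Also $\|\Psi-\mathbb E\Psi\|_2\le\min\{G,\sqrt{hd}\}\le\rho$, so $\|\xi\|_2\lesssim\gamma\rho/\lambda$. Since $\gamma/\lambda^2=H/16$, Lemma 3 absorbs $\xi$ at a cost

$$\lesssim\gamma^{3/2}\sqrt h\,\rho/\lambda^2\le\sqrt\gamma\,H\sqrt h\,\rho\le\sqrt\gamma\,\varepsilon .$$

As $Z'$ and $Z''$ are independent, the $W_2$ claim follows. The claim about the mean follows from (8), (11) and $m+m_\lambda=\delta_{-1/\lambda}-\delta_0$.

*Step 4: cost.* We have $A=2hc+\int_{2h}^Hg_\tau(X_\tau)d\tau$. So the channels for $A$ and $\lambda D$ have $\omega\lesssim\sigma\sqrt H+HG$, at variance $h/2$. The last channel has $\omega\lesssim\gamma(\sigma/\sqrt h+G)/\lambda$, so $\omega^2/v\lesssim H(\sigma^2/h+G^2)$. Lemma 2 and the batch size in Step 2 give the stated count. □

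### A.2.2 PROOF OF PROPOSITION 1

*Cost.* A level $-1$ call costs $\widetilde O(1+H^2(\sigma^2/H+G^2))$. A level $j\ge0$ call costs $\widetilde O(2^j(1+\sigma^2+HG^2))$. Multiply by $T/\gamma_j$ and sum over the $J+2$ levels.

*One interval.* Let $t_*$ be the infimum of the times at which $(x_t,\bar x_t)$ is not close. Write $F_j(t)$ for (3) at $(x_t,\bar x_t)$. Take a level-$j$ interval $I$ that ends by time $t_*$, and condition on everything generated before its $Z$. We claim that $Z$ can be coupled with $\Gamma\sim\mathcal N(0,v_jI)$ so that

$$\Big|\mathbb EZ-\int_IF_j\Big|\lesssim\gamma_j\varepsilon,\qquad\Big\|Z-\Gamma-\int_IF_j\Big\|_2\lesssim\sqrt{\gamma_j}\,\varepsilon.\tag{12}$$

For $j=-1$ both errors vanish. For $j\ge1$, (12) follows from Lemma 5 and the last bound in Lemma 4. For $j=0$, write $\hat A=Hc+\sqrt{H/2}\,\zeta$ and

$$\xi(\zeta)=\int_I[g_{H/2}(x_t-\hat A)-g_H(x_t-Hc)]\,dt .$$

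This is centered and $H^{3/2}$-Lipschitz, with $\|\xi\|_2\le H\rho$. Lemma 3 gives error $\lesssim H^2\rho=\sqrt H\varepsilon$.

*The reference diffusion.* For intervals ending after $t_*$, draw $\Gamma$ independently. Every $\Gamma$, and every centered bridge, has its Gaussian law conditionally on all variables generated earlier. They are therefore mutually independent. Replacing each $Z$ by its $\Gamma$ turns $\sum_jS^j$ into a Brownian motion $B^*$ of variance rate 2.

Let $b(x)=ax+\nabla\Phi_H(x)$, and let $dx^*_t=-b(x_t^*)dt+dB^*_t$ with $x_0^*=0$. We have $\nabla^2\Phi_H=I/H-\Sigma/H^2$, where $\Sigma$ is the covariance of the law proportional to $e^{-\varphi}\mathcal N(x,HI)$. The Cramér–Rao and Brascamp–Lieb inequalities give $(\frac1H+\frac12)^{-1}I\preceq\Sigma\preceq(\frac1H-\frac12)^{-1}I$. Hence $\frac13I\preceq\nabla b\preceq2I$.

*Accumulated error.* By construction, $x_t=-\int_0^tb(x_s)ds+B_t^*+M_t$. Here $M_t$ is $\int_0^t\nabla\Phi_H(x_s)ds$ minus, for each level, the linearly interpolated partial sums of $Z-\Gamma$. Up to time $t_*\wedge T$, it splits into three parts.

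1. The decomposition error of Lemma 4 and the biases in (12) total $\lesssim T\varepsilon$.
2. Applying each $Z$ one interval late contributes at most $2\gamma_j\sup|F_j|\lesssim\varepsilon$ per level.
3. The centered errors in (12) form a martingale at each level. By Doob's inequality, its supremum has second moment $\lesssim T\varepsilon^2$.

Thus $\mathbb E\sup_{t\le t_*\wedge T}|M_t|^2\lesssim\varepsilon^2$. The process $r=x-x^*-M$ satisfies $\dot r=-[b(x^*+r+M)-b(x^*)]$, so $\frac d{dt}|r|\le-\frac13|r|+2|M|$. It follows that

$$\mathbb E\sup_{t\le t_*\wedge T}|x_t-x_t^*|^2\le49\,\mathbb E\sup_{t\le t_*\wedge T}|M_t|^2\lesssim\varepsilon^2.\tag{13}$$

*Removing the stopping time.* The same differential inequality gives $|x^*_t|\le7\sup_{s\le t}|B_s^*|+3G$. By Gaussian tail bounds, outside an event of negligible probability, $x^*$ moves by at most $\frac12C_1\Lambda\sqrt{Hn}$ within each level-0 interval. In that case, $t_*\le T$ forces $\sup_{t\le t_*}|x_t-x^*_t|\ge\frac14C_1\Lambda\sqrt{Hn}\ge1$. By (13), $\mathbb P(t_*\le T)\lesssim\varepsilon^2$.

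*The output.* The diffusion $x^*$ contracts at rate $1/3$. So $x^*_T$ is negligibly close in $W_2$ to a variable $Y$ with density proportional to $e^{-a|y|^2/2-\Phi_H(y)}$. We obtain a coupling with $\mathbb E\min\{1,|x_T-Y|^2\}\lesssim\varepsilon^2$.

To identify $Y$, split $X\sim\mathcal N$ into independent parts of variances $1-H$ and $H$, and tilt the joint law by $e^{-\varphi(X)}$. Then $X\sim\mu$, the first part has the law of $Y$, and $aY|X\sim\mathcal N(X,aHI)$. Thus $aY+\sqrt{1-aH}N\sim\mu*\mathcal N$. As $1-aH\ge\frac12$, joint convexity of $\mathsf H^2$ bounds the output error by $C\,\mathbb E\min\{1,|x_T-Y|^2\}$. □

### A.2.3 PROOF OF THEOREM 1

In this proof let $\pi_{y,\eta}\propto\exp(-f(x)-|x-y|^2/2\eta)$, so that $\pi=\pi_{0,1}$. A *halving step* draws $y'\sim\pi_{y,\eta}*\mathcal N(0,\eta I)$ and replaces $(y,\eta)$ by $((y+y')/2,\eta/2)$. By Bayes' rule, the new measure is the conditional law of $x\sim\pi_{y,\eta}$ given $y'$. Its average is therefore $\pi_{y,\eta}$.

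Each draw is a core task for $\varphi=f(y+\sqrt\eta\,\cdot)\in\mathcal F(d,G)$. Perform $k=\lceil\log_2(4G^2/\delta^2)\rceil$ steps and output a draw from $\mathcal N(y,\eta I)$. The law proportional to $e^{-\varphi}\mathcal N$ is $\frac12$-strongly log-concave, so the log-Sobolev inequality gives

$$\mathrm{KL}(\mathcal N(y,\eta I)\|\pi_{y,\eta})\le\mathbb E_{\mathcal N}|\nabla\varphi|^2\le\eta G^2\le\delta^2/4.\tag{14}$$

Uniform bounds on $\mathsf H^2$ between transition kernels add along a chain, and $\mathrm{TV}\le\sqrt2\,\mathsf H$. It therefore suffices to use Proposition 1 with $\varepsilon=\delta/\log^C(10d(1+\sigma)/\delta)$ and $n=\max\{d,\varepsilon^{-2}\}$. Then $H^{-1}\le\varepsilon^{-1}\min\{G^{2/3},d^{1/4}\}$ and $H^{-2}\le G^2/\varepsilon^2$, which gives the count. □

### A.2.4 PROOF OF COROLLARY 1

*An oracle for $U$.* Estimate $\int_0^1\langle\nabla\log p(tx),x\rangle dt$ by stratified sampling. With enough strata, the estimate is unbiased and has error at most 1. Subtracting it from the reply gives an oracle for $U$, up to an additive constant, with variance proxy $\sigma^2+1$.

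*The ideal chain.* Draw $x\sim\nu_0$ and $y\sim\mathcal N(x,\eta I)$. Apply $y\mapsto y'\sim\pi_{y,\eta}*\mathcal N(0,\eta I)$ a total of $N-1$ times. Then apply $k=\lceil C\log(10\bar d(1+\sigma))\rceil$ halving steps and draw from the final conditional law. The result has law $\nu_N$. Randomizing the number of rounds gives $\bar\nu_N$.

Let $\Lambda_0=\log(10\bar d(1+\sigma))$, $n=\bar d\Lambda_0^C$ and $\varepsilon^2=\delta^2/(N\Lambda_0^C)$. Call a center $y$ *good* if $|\nabla U(y)|^2\le c_0Ln$.

*Centers are good.* Integrating $e^{-U(x-\theta)}\ge e^{-U(x)+\langle\theta,\nabla U(x)\rangle-L|\theta|^2/2}$ gives $\mathbb E_\pi e^{\langle\theta,\nabla U\rangle}\le e^{L|\theta|^2/2}$. Averaging over $\theta\sim\mathcal N(0,I/2L)$ gives $\mathbb E_\pi e^{|\nabla U|^2/4L}\le2^{d/2}$.

If $\nu_0=\pi$, every center has law $\pi*\mathcal N(0,\eta'I)$ with $\eta'\le\eta$. It is then bad with probability at most $e^{-n/C}$. For general $\nu_0$, Cauchy–Schwarz bounds the probability of any bad center by $((N+k)e^{\Delta-n/C})^{1/2}\le\delta/8$.

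*Steps at good centers.* The function $\varphi=U(y+\sqrt{\eta'}\,\cdot)$ has $\|\nabla^2\varphi\|\le c_0$ and $|\nabla\varphi(0)|\le c_0\sqrt n$. Let $\varrho(u)=u\,\chi_0(|u|^2/n)$, where $\chi_0$ is a smooth cutoff equal to 1 on $[0,1]$ and 0 on $[4,\infty)$. Then $|\varrho|\le2\sqrt n$, $\|D\varrho\|\le C$ and $\|D^2\varrho\|\le C/\sqrt n$. So $\varphi\circ\varrho\in\mathcal F(d,\sqrt n)$ if $c_0$ is small.

The Gaussian tilts by $\varphi$ and by $\varphi\circ\varrho$ are $\frac12$-strongly log-concave, with modes within $2c_0\sqrt n$ of the origin. Each puts mass at most $e^{-n/C}$ outside the ball of radius $\sqrt n$, and they are proportional inside it. Proposition 1 for $\varphi\circ\varrho$ therefore implements the step with $\mathsf H^2=\widetilde O(\varepsilon^2)$, at cost $\widetilde O(n+\sigma^2(n/\varepsilon^2)^{1/4})$. As in (14), replacing the last draw by a Gaussian costs at most $C2^{-k}n$ in KL.

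*Conclusion.* Consider the hybrid chain that uses the implemented kernels at good centers and the ideal kernels elsewhere. Its path law is within TV distance $\delta/4$ of the ideal one. It agrees with the implemented chain until the first bad center, which it meets with probability at most $\delta/4+\delta/8$. The total error is below $\delta$. The choices of $N$ follow from the results quoted in Section 2. □

### A.2.5 PROOF OF THEOREM 2

We use random instances, so we may assume that the algorithm is deterministic. Let $m$ be its query budget. Functions of a subset of the coordinates let us work in any smaller dimension. Taking the constant in the theorem large makes $\Lambda$ large, and $o(1)$ refers to $\Lambda\to\infty$.

**The term $G^2$.** Work in dimension $d_0=\lfloor G^2\rfloor$, with $f=\langle w,\cdot\rangle$ and $w\sim\mathcal N(0,I/2)$. With probability $1-o(1)$, $f$ is admissible and the posterior $\mathcal N(-w,I)$ puts mass $1-o(1)$ on

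$$\{x:|x|\le2\sqrt{d_0},\ \langle w,x\rangle\le-0.4d_0\}.$$

Even after $m$ exact queries, $w$ is conditionally Gaussian with covariance at most $I/2$, and its conditional mean $\hat w$ satisfies $\mathbb E|\hat w|^2\le m/2$. So the output lies in this set with probability at most $\mathbb P(|\hat w|\ge0.15\sqrt{d_0})+o(1)$. For $m\le d_0/100$ this is below $1/4$, and the algorithm fails.

**The noise term.** Replace $d$ by $\min\{d,\lfloor G^{8/3}\rfloor\}$, keeping $\Lambda$ unchanged. Set

$$h=d^{-1/4},\qquad V=h^2d/\Lambda^2,\qquad W=h^3d/\Lambda^4=d^{1/4}/\Lambda^4\ge\Lambda^3 .$$

We show that $m=\lfloor\sigma^2W/\Lambda\rfloor$ queries do not suffice. If $m<2$, the first term already proves the theorem. Otherwise put $B=m/\sigma^2\le W/\Lambda$, and note that $\log m\le2\Lambda$.

*Step 1: the instance.* Let $F$ be the centered Gaussian field with covariance $\mathcal K(x,x')=Ve^{-|x-x'|^2/(2hd)}$. Independently, let $w\sim\mathcal N(0,(W/d)I)$. Define

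$$f(x)=\omega(x)\big[F(x)+\alpha(x)\,\psi(\langle w,x\rangle)\big],\qquad\alpha(x)=\chi(F(x)/V).$$

The three auxiliary functions are smooth and are chosen as follows.

- $\chi$ takes values in $[0,1]$. It equals 1 on $(-\infty,-\frac12]$ and 0 on $[-\frac14,\infty)$.
- $\omega$ takes values in $[0,1]$. It equals 1 for $|x|\le3\sqrt d$ and 0 for $|x|\ge4\sqrt d$, with $|\nabla\omega|\le C/\sqrt d$ and $\|\nabla^2\omega\|\le C/d$.
- $\psi$ is nondecreasing and equals the identity on $[-W\sqrt\Lambda,W\sqrt\Lambda]$, with $|\psi|\le2W\sqrt\Lambda$, $|\psi'|\le1$ and $|\psi''|\le C/(W\sqrt\Lambda)$.

For $i\le2$, the $i$-th derivative of $F$ in a unit direction has variance $O(V/(hd)^i)$. Apply Dudley's entropy bound and Gaussian concentration over points $|x|\le4\sqrt d$ and unit directions. With probability $1-o(1)$, each supremum is at most $C\sqrt{d\Lambda}$ standard deviations. That is,

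$$|F|\le Chd/\sqrt\Lambda,\qquad|\nabla F|\le C\sqrt{hd/\Lambda},\qquad\|\nabla^2F\|\le C/\sqrt\Lambda .$$

Consequently $|\nabla\alpha|\le C/\sqrt{W\Lambda}$ and $\|\nabla^2\alpha\|\le C/(W\Lambda)$ on that ball. Also $|w|^2=(1+o(1))W$. The product rule gives $\|\nabla^2f\|\le C/\sqrt\Lambda$ and $|\nabla f|\le C\sqrt{hd/\Lambda}\le d^{3/8}\le G$. So $f$ is admissible with probability $1-o(1)$.

*Step 2: the posterior concentrates on $\mathcal S=\{|x|\le3\sqrt d,\ \langle w,x\rangle\le-W/4\}$.* Fix a typical $w$, and let $\mathcal E=\{|x|\le3\sqrt d,\ |\langle w,x\rangle|\le W\sqrt\Lambda\}$. Then $\int e^{-f}d\mathcal N\ge e^{|w|^2/2}Z_1$, where

$$Z_1=\int_{\mathcal E}\mathbf 1\{F\le-V/2\}\,e^{-F}\,d\mathcal N(-w,I).$$

Tilting $F(x)$ by $e^{-F(x)}$ shifts its mean to $-V$, so $\mathbb EZ_1=(1-o(1))e^{V/2}$. For independent $x,x'\sim\mathcal N(-w,I)$, we have $|x-x'|^2\ge d$ except with probability $e^{-d/C}$. Hence

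$$\mathbb EZ_1^2\le e^V\mathbb Ee^{\mathcal K(x,x')}\le e^V\big(\exp(Ve^{-1/(2h)})+e^{V-d/C}\big)=(1+o(1))e^V .$$

By Chebyshev's inequality, $\int e^{-f}d\mathcal N\ge e^{V/2+0.4W}$ with probability $1-o(1)$. On the other hand,

$$\mathbb E\int_{\mathcal S^c}e^{-f}d\mathcal N\le e^{V/2}\big(e^{W/4}+e^{2W\sqrt\Lambda-d/C}\big).$$

By Markov's inequality, $\pi(\mathcal S)=1-o(1)$ with probability $1-o(1)$.

*Step 3: a linear experiment.* We may assume that all queries satisfy $|x_i|\le4\sqrt d$. We may also drop $\omega$ from the replies, since the algorithm can multiply a reply by $\omega(x_i)$ and add independent noise. For now, replace $\psi$ by the identity. The replies are then

$$o_i=F(x_i)+\alpha(x_i)\langle w,x_i\rangle+\sigma\xi_i,\qquad\xi_i\sim\mathcal N(0,1).$$

Let $\mathbb P$ be the joint law of $(F,w,o)$. Let $\mathbb P_0$ be the joint law when the middle term is deleted.

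Given $F$ and the first $i$ replies, $w$ is Gaussian with some mean $w_i$ and covariance at most $(W/d)I$. The final covariance is $(W/d)(I+\Gamma)^{-1}$, where

$$\Gamma=\frac W{d\sigma^2}\sum_i\alpha(x_i)^2x_ix_i^\top .$$

Put $\Theta=\mathbb E\,\mathrm{tr}[\Gamma(I+\Gamma)^{-1}]\le d$. The sequence $(w_i)$ is a martingale with $\mathbb E|w_m|^2=W\Theta/d$. Therefore $\mathbb E\langle w,x_i\rangle^2\le16W(1+\Theta)$, and

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le8BW(1+\Theta).\tag{15}$$

Call a query *open* if $F(x_i)<-V/4$. Only open queries contribute to $\Gamma$. Let $r^2=2hd\log m$, and let $k$ be the largest size of an $r$-separated set of open queries. Every open query lies within distance $r$ of the span of such a set. Bound $\Gamma(I+\Gamma)^{-1}$ by $I$ on this span and by $\Gamma$ on its orthogonal complement. This gives

$$\Theta\le\mathbb Ek+\frac{Wmr^2}{d\sigma^2}\le\mathbb Ek+4WBh\Lambda.\tag{16}$$

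*Step 4: few cells are found.* Work under $\mathbb P_0$. Let $\mathsf K=(\mathcal K(x_i,x_j))_{ij}$ and $E=o^\top\mathsf K(\sigma^2I+\mathsf K)^{-2}o$.

The queries are functions of $o$. So the density of the replies at $o$ is the $\mathcal N(0,\sigma^2I+\mathsf K)$ density at $o$, with $\mathsf K=\mathsf K(o)$. The likelihood ratio of the experiment with covariance $2\mathcal K$ against this one is

$$\Big(\frac{\det(\sigma^2I+\mathsf K)}{\det(\sigma^2I+2\mathsf K)}\Big)^{1/2}\exp\Big(\tfrac12o^\top\big[(\sigma^2I+\mathsf K)^{-1}-(\sigma^2I+2\mathsf K)^{-1}\big]o\Big)\ \ge\ e^{-BV/2+E/4}.$$

It has mean one, so $\mathbb E_0e^{E/4}\le e^{BV/2}$.

Given $o$, the vector $(F(x_i))_i$ is Gaussian with mean $\mathsf K(\sigma^2I+\mathsf K)^{-1}o$ and covariance at most $\mathsf K$. If $S$ is an $r$-separated set of queries, then $\mathbf 1_S^\top\mathsf K\mathbf 1_S\le2|S|V$. By Cauchy–Schwarz,

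$$\Big|\sum_{i\in S}F(x_i)\Big|\le\sqrt{2|S|V}\,\big(\sqrt E+|N_S|\big),$$

where, given $o$, the variable $N_S$ is centered Gaussian with variance at most 1. If all of $S$ is open, the left side is at least $|S|V/4$, and so $|S|V/256\le(E+N_S^2)/4$.

Since $\log m\le V/512$, summing over all separated sets, with $N_\emptyset=0$, gives

$$\mathbb E_0e^{kV/512}\le\mathbb E_0\Big[e^{E/4}\sum_Sm^{-|S|}e^{N_S^2/4}\Big]\le\sqrt2\,(1+\tfrac1m)^m\,e^{BV/2}\le4e^{BV/2}.$$

The Donsker–Varadhan inequality and (15) transfer this bound to $\mathbb P$:

$$\mathbb Ek\le\frac{512}V\Big(8BW(1+\Theta)+\frac{BV}2+\log4\Big).\tag{17}$$

We have $B\le W/\Lambda$, $Bh\le\Lambda^{-5}$ and $BW/V\le\Lambda^{-7}$. Combining (16) and (17) yields $\Theta=O(W/\Lambda)$.

*Step 5: the output misses $\mathcal S$.* Let $x_{m+1}$ be the output if its norm is at most $4\sqrt d$, and 0 otherwise. For $i\le m+1$, write

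$$\langle w,x_i\rangle=\langle w-w_{i-1},x_i\rangle+\langle w_{i-1},x_i\rangle .$$

The first term is conditionally centered Gaussian with variance at most $16W$. With probability $1-o(1)$, its maximum modulus over $i$ is $O(\sqrt{W\Lambda})=o(W)$. By Doob's inequality, the second term satisfies

$$\mathbb E\max_i\langle w_{i-1},x_i\rangle^2\le64W\Theta=o(W^2).$$

So with probability $1-o(1)$, $|\langle w,x_i\rangle|<W/4$ for all $i\le m+1$. On this event, restoring $\psi$ changes no reply, and the output lies outside $\mathcal S$. By Steps 1 and 2, some admissible $f$ has TV error $1-o(1)$. □
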